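# What Action Perturbations Reveal About a Policy: A Lyapunov Trichotomy for Causal Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

What can be learned about a reinforcement learning (RL) policy by perturbing its actions? Nonlinear Targeted Causal Reduction explains a policy through a high-level cause that responds to random action shifts as the return does. Its uniqueness guarantee requires shifts of all the variables that make up the cause, whereas in RL only actions are shifted, and without regard to the state. We determine what the method identifies in this situation. For ergodic decision processes, we compute the long-horizon consistency loss and show that the advantage function always makes it vanish. For smooth controllable systems on a torus, we prove a trichotomy. If the Lyapunov exponent of the perturbed closed loop is nonpositive, the loss is the mean squared error of the advantage. If the loop is chaotic and preserves no volume, the advantage is still identified, with a loss of exactly $D/2$ derivatives, where $D$ is a correlation dimension. If the loop preserves a volume, a cause that ignores the state has zero loss. The main step shows that the stationary law of two identically perturbed trajectories is the kernel of an elliptic operator of order $-D$. We also show that identified causes predict the effects of feedback policy changes, and we find the resolution that remains under state noise.

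## 1 Introduction

An explanation of a trained policy is useful when it tells us how the policy should change. Kekić et al. [1] obtain explanations from interventions. They add random shifts to the actions and learn a summary of each episode, the high-level cause, whose response to the shifts matches that of the return. This method, nonlinear Targeted Causal Reduction (nTCR), exposed biases and failure modes of policies for pendulum control and robot table tennis.

The theory in [1] does not cover this use. Its uniqueness result assumes that every variable entering the cause can be shifted, but states are never shifted. Its existence result concerns a special family of targets. There is also a conceptual gap. The shifts are *open-loop*: they are drawn before the episode starts. The conclusion one wants is *closed-loop*, such as "apply less torque when the pendulum is near the top". This raises the question: *does consistency under open-loop shifts determine what an action does in each state?*

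We show that the answer depends on how well the past shifts locate the present state. If trajectories with the same shifts merge, the shifts determine the state, and open-loop probing is as informative as feedback. If the dynamics preserve a volume, the shifts eventually say nothing about the state. In the remaining chaotic case, they confine the state to a random, clustered distribution. We prove that these distributions, taken together, determine every function of the state, and we find exactly how well.

| Closed loop | What the mean responses measure | Advantage identified? |
|---|---|---|
| Lyapunov exponent $\lambda\le0$ | $L^2$ error of the advantage | yes |
| $\lambda>0$, no invariant volume | $H^{-D/2}$ error, $0<D<n$ | yes |
| invariant volume | error of its average over states | no |

Our contributions are: (i) a formula for the long-horizon loss of an ergodic decision process, which gives asymptotically exact reductions for every bounded reward (Thm. 3.2); (ii) the trichotomy, with matching upper and lower bounds (Thm. 4.2); (iii) a guarantee for feedback policy changes (Cor. 4.3); (iv) extensions to exploration noise and state noise (Prop. 4.4, Thm. 4.5); and (v) a pendulum with one actuator in which identifiability depends on whether the policy uses the velocity (Prop. 5.1).

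## 2 Background

**Notation.** We write $a\asymp b$ if $cb\le a\le Cb$ for positive constants $c,C$, which may change from line to line. The torus is $M=(\mathbb R/2\pi\mathbb Z)^n$, and $|v|$ is the distance from $v\in M$ to $0$. The Sobolev norm is $\|f\|_\gamma^2=\sum_k(1+|k|^2)^\gamma|\hat f(k)|^2$. For a function of a state and a shift with prior $q$, we set $\|A\|_\gamma^2=\int\|A(\cdot,\delta)\|_\gamma^2\,q(d\delta)$.

### 2.1 Targeted Causal Reduction

A targeted causal reduction [1, 2] explains a target $Y$ by a learned cause $Z$ and a map $\omega$ from low-level interventions $\boldsymbol\delta$ to scalar shifts. The high-level model is
$$Z=W_1+\omega(\boldsymbol\delta),\qquad Y=\alpha Z+W_0,$$
with independent Gaussian noises $W_0,W_1$. The *consistency loss* is a discrepancy between this model and the true law of $(Z,Y)$ under $\boldsymbol\delta$, averaged over a prior on interventions. We absorb $\alpha$ into $Z$, so that $\alpha=1$.

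### 2.2 Lyapunov Exponents

Let $J_t$ be the Jacobian of a composition of $t$ i.i.d. random diffeomorphisms, and let $\hat v$ be a unit vector. The *Lyapunov exponent* and the *moment Lyapunov function* are
$$\lambda=\lim_{t\to\infty}\tfrac1t\log|J_t\hat v|,\qquad \Lambda(p)=\lim_{t\to\infty}\tfrac1t\log\mathbb E|J_t\hat v|^p .$$
Under Asm. 4.1 below, both limits exist and depend neither on $\hat v$ nor on the initial state (Lemma B.4).

## 3 From RL Policies to Advantage Functions

Fix a policy and an environment on standard Borel spaces. Together they define
$$S_{t+1}=\Phi(S_t,\delta_t,U_t).$$
The shifts $\delta_t$ are i.i.d. with law $q$. The i.i.d. variables $U_t$ contain the randomness of the policy and the environment. The shifts, the noises and $S_0$ are independent.

A *feature* is a bounded measurable function $g(s,\delta,u)$. This includes every bounded function of the state, action and next state. The target and the cause are sums of features:
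$$Y=\sum_{t<T}r(S_t,\delta_t,U_t),\qquad Z=\sum_{t<T}\tau(S_t,\delta_t,U_t).$$
The reward $r$ is given and $\tau$ is learned. The intervention is $\boldsymbol\delta=(\delta_0,\dots,\delta_{T-1})$. With the squared Wasserstein distance $\mathcal W_2^2$ as discrepancy, the loss is
$$\mathcal L_T(\tau)=\inf_{\omega,\beta,\sigma_0,\sigma_1}\mathbb E\,\mathcal W_2^2\Big(\mathrm{Law}\Big(\tfrac{(Z,\,Y-Z)}{\sqrt T}\,\Big|\,\boldsymbol\delta\Big),\ \mathcal N\big(\omega(\boldsymbol\delta),\sigma_1^2\big)\otimes\mathcal N(\beta,\sigma_0^2)\Big).$$

Let $S'_t$ be a second episode with the same shifts and with independent initial state and noise. We call $(S_t,S_t')$ the *pair chain*.

**Assumption 3.1.** (i) The lazy version $(I+P)/2$ of the transition kernel $P$ of $S_t$ is uniformly ergodic, with stationary law $\mu$. (ii) There is a probability measure $\nu$ such that, for all bounded measurable $f,f'$,
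$$\frac1T\sum_{t<T}f(S_t)f'(S_t')\to Q(f,f'):=\int f(s)f'(s')\,d\nu\quad\text{in probability}.$$

For example, this holds for a finite state space whenever the pair chain has a single recurrent class.

Let $\bar g$ be the stationary mean of a feature. By (i), there is a bounded value function $V_g$ for which the temporal-difference error
$$m_g(s,\delta,u)=g(s,\delta,u)-\bar g+V_g(\Phi(s,\delta,u))-V_g(s)$$
has mean zero given $s$. The *advantage* of a shift is $A_g(s,\delta)=\mathbb E\,m_g(s,\delta,U)$. Define
$$\mathcal Q(A,A')=\int Q\big(A(\cdot,\delta),A'(\cdot,\delta)\big)\,q(d\delta),\qquad \langle g,g'\rangle_*=\mathbb E_\mu[m_gm_{g'}]-\mathcal Q(A_g,A_{g'}).$$
We abbreviate $Q(f)=Q(f,f)$, $\mathcal Q(A)=\mathcal Q(A,A)$ and $|g|_*^2=\langle g,g\rangle_*$.

**Theorem 3.2 (Long-horizon loss and existence).** *Under Asm. 3.1, these forms are positive semidefinite, and for every feature $\tau$,*
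$$\lim_{T\to\infty}\mathcal L_T(\tau)=\mathcal L(\tau):=\mathcal Q(A_r-A_\tau)+\Big(\big|\tau-\tfrac r2\big|_*-\big|\tfrac r2\big|_*\Big)^2. \tag{3.1}$$
*In particular, $\mathcal L(A_r)=0$.*

See App. B.1 for the proof. The first term measures the mismatch between the mean responses to the shifts. The second expresses one scalar condition: $Z$ and $Y-Z$ must be uncorrelated given the shifts. Identifiability is therefore a question about $Q$.

The loss in [1] is a Kullback–Leibler divergence between Gaussian approximations. If $\sigma_0,\sigma_1\le\sigma$, its lower limit is at least $\mathcal L(\tau)/2\sigma^2$ (App. B.1). All our error guarantees thus apply to that loss too.

## 4 Identifiability from Action Shifts

### 4.1 Controllable Closed Loops

We first consider a deterministic policy in a deterministic environment:
$$S_{t+1}=F_{\delta_t}(S_t),\qquad S_t\in M,\quad \delta_t\in\mathbb R^d,\quad n\ge2.$$
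The number $d$ of actuators may be smaller than $n$. The initial state has a density, and features are functions of $(s,\delta)$.

A system is *controllable* if every point can be steered to every other point by a finite sequence of shifts, which we call a *word*.

**Assumption 4.1.** The prior $q$ has a smooth positive density. The map $(x,\delta)\mapsto F_\delta(x)$ is real analytic, and each $F_\delta$ is a diffeomorphism. The $x$-derivatives of every positive order of $F_\delta$ and $F_\delta^{-1}$ are bounded uniformly in $\delta$. The following systems are controllable:

- the *pair system* $(x,y)\mapsto(F_\delta x,F_\delta y)$ on $\{x\ne y\}$;
- the *tangent system* $(x,v)\mapsto(F_\delta x,\nabla F_\delta(x)v)$ on $\{v\neq0\}$;
- the *cotangent system* $(x,\xi)\mapsto(F_\delta x,\nabla F_\delta(x)^{-\top}\xi)$ on $\{\xi\ne0\}$.

The controllability conditions do not involve the prior and are stable under $C^1$-small changes of $F$ (App. B.6). We call the loop *conservative* if all the maps $F_\delta$ preserve a common probability measure.

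### 4.2 The Trichotomy

**Theorem 4.2 (Trichotomy).** *Under Asm. 4.1, Asm. 3.1 holds and $\mu$ has a smooth positive density. Exactly one of the following cases occurs.*

**(a) Synchronizing:** *$\lambda\le0$. Then $Q(f)=\int f^2d\mu$, and*
$$\mathcal L(\tau)=\|A_r-A_\tau\|^2_{L^2(\mu\otimes q)}.$$

**(b) Chaotic:** *$\lambda>0$ and the loop is not conservative. Then $\Lambda(-D)=0$ for a unique $D\in(0,n)$, and for all $f\in L^2$,*
$$Q(f)\asymp\|f\|_{-D/2}^2. \tag{4.1}$$
*Suppose also that $r$ is smooth in $s$, with derivatives bounded uniformly in $\delta$, and that $A_r$ is not almost everywhere a function of $\delta$ alone. Then, uniformly over all features $\tau$,*
$$\mathcal L(\tau)\asymp\|A_r-A_\tau\|^2_{-D/2}+\frac{\|A_r-A_\tau\|_0^4}{1+\|A_r-A_\tau\|_0^2}. \tag{4.2}$$

**(c) Conservative.** *Then $\lambda>0$ and $Q(f)=(\int f\,d\mu)^2$. For every reward, the state-independent cause $\tau(\delta)=\int A_r(x,\delta)\,\mu(dx)$ has zero loss.*

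See App. B.2–B.5 for the proof.

In cases (a) and (b), the loss vanishes if and only if $A_\tau=A_r$ almost everywhere. Equivalently, $\tau-r$ is a constant plus a potential-based shaping term $V(S_t)-V(S_{t+1})$ [3]. A learned cause should therefore be interpreted through its advantage, which is its identified part. When $\tau$ is restricted to an interpretable class, the theorem says in which sense the best member approximates the true advantage.

Chaos has an exact price. A small loss gives an $L^2$ error of order $\mathcal L^{1/2}$ in case (a). In case (b), Eq. (4.2) gives order $\mathcal L^{1/4}$, and rapidly oscillating errors attain this order.

**Proof idea for (4.1).** Write $\nu$ in the coordinates $(x,v)$, where $v=y-x$. We show that it has a density with a singularity of size $|v|^{D-n}$, with matching bounds on all derivatives. This makes $Q$ the quadratic form of a pseudodifferential operator of order $-D$, and gives the upper bound.

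For the lower bound, we zoom in on the diagonal. Every limiting symbol is nonnegative because $Q$ is, and it is stationary for the cotangent system. A single zero would spread everywhere by controllability, which contradicts the size of the singularity. So the operator is elliptic, and its null space is finite-dimensional. That space is invariant under all the maps $F_\delta$, and pair controllability forces it to be zero.

### 4.3 Predicting Policy Changes

Consider a new policy that chooses its shift in state $s$ from the density $\ell(s,\delta)q(\delta)$. Suppose it has a stationary density $\tilde p$, and put $w=\tilde p\,\ell$. Let $\Delta_g$ be the resulting change in the stationary mean of a feature $g$.

**Corollary 4.3 (From open loop to feedback).** *In case (b), and in case (a) with $D=0$, all features $r,\tau$ satisfy*
$$|\Delta_r-\Delta_\tau|\le C\,\|w\|_{D/2}\,\mathcal L(\tau)^{1/2}.$$

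See App. B.5 for the proof. A cause fitted only to open-loop perturbations thus predicts the effect of every sufficiently smooth feedback change. The change need not be small.

### 4.4 Noisy Policies and Environments

Gaussian exploration, of any strength, does not change which loops are identifiable.

**Proposition 4.4 (Exploration noise).** *Let $F$ satisfy Asm. 4.1, and let $S_{t+1}=F_{\delta_t+U_t}(S_t)$ with nondegenerate centered Gaussian $\delta_t$ and $U_t$. Then Asm. 3.1 holds. If the loop is not conservative, $\mathcal L(\tau)=0$ implies $A_\tau=A_r$ almost everywhere. If it is conservative, $Q(f)=(\int f\,d\mu)^2$.*

Small state noise sets a resolution limit. Let
$$S_{t+1}=F_{\delta_t}(S_t)+\varepsilon U_t,$$
where $U_t$ has a smooth density that is supported in the unit ball and positive at the origin. Write $Q_\varepsilon$ for the resulting form. The quantities $\lambda$ and $D$ still refer to the noiseless loop.

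**Theorem 4.5 (Resolution under state noise).** *Under Asm. 4.1, suppose that case (b) holds, or that $\lambda<0$ and $D:=0$. For all sufficiently small $\varepsilon>0$, Asm. 3.1 holds, and the following bounds hold with constants independent of $\varepsilon$.*

1. *If $f$ has only frequencies $|k|\le c/\varepsilon$, then $Q_\varepsilon(f)\asymp\|f\|_{-D/2}^2$.*
2. *If $f$ has only frequencies $|k|\ge K\ge1/\varepsilon$, then $Q_\varepsilon(f)\le C_N\,\varepsilon^D(\varepsilon K)^{-N}\|f\|_0^2$ for every $N$.*

See App. B.5 for both proofs. The noiseless description remains valid down to the length scale $\varepsilon$. Below that scale, the mean responses lose sensitivity faster than any power.

## 5 Case Study: The Pendulum

Consider the discretized pendulum with torque policy $\pi$:
$$\dot\theta_{t+1}=\dot\theta_t+K\sin\theta_t+\pi(\theta_t,\dot\theta_t)+\delta_t,\qquad\theta_{t+1}=\theta_t+\dot\theta_{t+1}.$$
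We take both coordinates modulo $2\pi$. This is an idealization of the task in [1], with a periodic velocity in place of a clipped one.

**Proposition 5.1.** *Fix $K\ne0$ and a prior with a smooth positive density. Every analytic policy of sufficiently small $C^1$ norm satisfies Asm. 4.1 and has $\lambda>0$. The loop is in case (c) if $\pi$ depends only on the angle, and in case (b) otherwise.*

See App. B.6 for the proof and for an example of case (a). Without velocity feedback, a cause that ignores the state is exactly consistent. With any velocity feedback, however weak, the single perturbed torque identifies the advantage on the whole state space.

## 6 Related Work

Targeted causal reduction [1, 2] builds on exact transformations and causal abstraction [4, 5]. Recent work learns abstractions of static causal models [6, 7]. The guarantees in [1] use a Fourier argument that needs shifts in all coordinates. Positive definiteness of $Q$ plays the role of the completeness condition in nonparametric instrumental variable regression [8]. There it is usually assumed, whereas we derive it, and its degree of ill-posedness, from the dynamics.

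The advantage has been interpreted as the causal effect of an action by Pan and Schölkopf [9], and Cor. 4.3 uses the performance difference identity [10]. Proving a conditional central limit theorem by running several copies with common noise is a known device; see, for example, [11].

The closest mathematical work is that of Baxendale and Stroock [12]. For stochastic flows, they relate the stationary laws of the pair chain to the sign of $\lambda$, and the mass near the diagonal to the negative root of $\Lambda$. Goverse, Homburg and Lamb [13] prove analogous results for random circle endomorphisms. The identification of this root with the correlation dimension is also known in physics [14]. Lemmas B.4–B.6 adapt these ideas, including the barrier functions, to our setting, with bounds uniform in the state noise. Controllability hypotheses like ours appear in [15].

Bedrossian, Flynn and Punshon-Smith [16] use pseudodifferential operators built from moment Lyapunov eigenfunctions to prove mixing in negative Sobolev spaces for volume-preserving random maps. We study the stationary pair law itself, for maps that preserve no volume. Bounds on its mass do not give a lower bound on $Q(f)$ for oscillating $f$. To our knowledge, its ellipticity, the equivalence (4.1) and their consequences for causal reductions are new.

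## 7 Discussion

We have determined what interventional consistency identifies when only actions are perturbed. For the controllable loops considered here, it identifies the advantage unless the loop is conservative. The quality of identification is fixed by $\lambda$ and $\Lambda$. Both depend only on the closed loop and the prior, so they can be examined before any reduction is trained.

The results have limits. Thm. 3.2 takes the horizon to infinity for a fixed, time-independent feature, and gives no finite-sample rate. The trichotomy is proved for invertible analytic dynamics on a torus. It does not cover contacts, clipping, or loops that fail Asm. 4.1, such as those with an invariant cone of tangent directions. Thm. 4.5 leaves the critical case $\lambda=0$ open.

# Appendix

## A Additional Background

We use the following standard results.

**(T1) Martingale central limit theorem [17].** Let a vector martingale start at zero and have uniformly bounded increments. If its predictable covariation, divided by $T$, converges in probability to a constant $\Sigma$, then the martingale divided by $\sqrt T$ converges in law to $\mathcal N(0,\Sigma)$.

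**(T2) Markov chains [18, 19].** Call a set $K$ *petite* if, for some $N$, the measures $\sum_{t=1}^NP^t(z,\cdot)$, $z\in K$, dominate a common nonzero measure. If the whole space is petite, the lazy chain is uniformly ergodic.

Suppose $K$ is petite and $P\Psi-\Psi\le-c+C1_K$, for a finite function $\Psi\ge0$ that is bounded on $K$. Then there is a unique stationary law, and time averages of bounded measurable functions converge almost surely from every start. For a Feller chain on a compact metric space with a unique stationary law, such convergence holds for continuous functions.

**(T3) Krein–Rutman and Fredholm theorems.** On $C^k(X)$, with $X$ a compact manifold, a compact positive operator with positive spectral radius has a nonnegative eigenfunction for that eigenvalue. If a power of $\mathcal P$ is compact, then $I-\mathcal P$ is Fredholm of index zero.

**(T4) Pseudodifferential operators [20].** Suppose $|\partial_x^\alpha\partial_\xi^\beta\sigma(x,\xi)|\le C_{\alpha\beta}(1+|\xi|)^{-D-|\beta|}$. Let $B$ be the operator $f\mapsto\sum_k\sigma(x,k)\hat f(k)e^{ik\cdot x}$ plus an operator with smooth kernel. Then $B:H^\gamma\to H^{\gamma+D}$ is bounded. If also $\operatorname{Re}\sigma\ge c|\xi|^{-D}$ for $|\xi|\ge R$, then Gårding's inequality holds:
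$$\operatorname{Re}\langle Bf,f\rangle\ge c'\|f\|_{-D/2}^2-C\|f\|^2_{-D/2-1}.$$
In that case the null space of $B$ is finite-dimensional and consists of smooth functions. The constants depend only on $c$, $R$ and finitely many bounds on the symbol and the kernel.

## B Proofs of Main Text Results

### B.1 The Long-Horizon Loss

*Proof of Thm. 3.2.* Given the shifts, the two episodes are i.i.d. Hence $Q(f)$ is a Cesàro limit of $\mathbb E(\mathbb E[f(S_t)\mid\boldsymbol\delta])^2$, so $Q$ and $\mathcal Q$ are symmetric and positive semidefinite.

Put $e=r-\tau$. For every feature,
$$\sum_{t<T}g=T\bar g+\sum_{t<T}m_g+V_g(S_0)-V_g(S_T).$$
Thus $X_T=T^{-1/2}(Z-T\bar\tau,\,Y-Z-T\bar e)$ is, up to $O(T^{-1/2})$, a normalized martingale with bounded increments $(m_\tau,m_e)$. In particular, $\sup_T\mathbb E|X_T|^4<\infty$.

Take $k$ copies that share the shifts and are otherwise independent. Within a copy, the averaged predictable covariation of $m_g$ and $m_{g'}$ tends to $\mathbb E_\mu[m_gm_{g'}]$. Between two copies, it is the time average of $\int A_g(S_t,\delta)A_{g'}(S_t',\delta)\,q(d\delta)$. This tends to $\mathcal Q(A_g,A_{g'})$ by Asm. 3.1 and dominated convergence. Applying this to the difference of two copies shows that $\langle\cdot,\cdot\rangle_*$ is positive semidefinite. By (T1),
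$$(X_T^1,\dots,X_T^k)\Rightarrow(G+H_1,\dots,G+H_k).$$
Here $G,H_1,\dots,H_k$ are independent centered Gaussian vectors. The covariance of $G$ is the Gram matrix of $(A_\tau,A_e)$ under $\mathcal Q$. That of $H_j$ is the Gram matrix $\Sigma_*$ of $(\tau,e)$ under $\langle\cdot,\cdot\rangle_*$.

Let $P_T$ be the conditional law of $X_T$ given the shifts. For bounded continuous $f_j$, we have $\mathbb E\prod_jP_T(f_j)=\mathbb E\prod_jf_j(X_T^j)$. So the random measure $P_T$ converges in distribution to $\mathcal N(G,\Sigma_*)$. The fourth-moment bound gives this convergence in the $\mathcal W_2$ topology, together with uniform integrability. Writing $P_T^\circ$ for the centered law, we get $\mathbb E\,\mathcal W_2^2(P_T^\circ,\mathcal N(0,\Sigma_*))\to0$.

The distance $\mathcal W_2^2$ splits into a part for the means and a part for the centered laws. The free map $\omega$ matches the first conditional mean exactly. The best constant $\beta$ leaves the variance of the second conditional mean, which tends to $\mathcal Q(A_e)$. By the triangle inequality, the centered part tends to the squared distance from $\mathcal N(0,\Sigma_*)$ to the centered product Gaussians.

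To compute this distance, couple $(H^\tau,H^e)\sim\mathcal N(0,\Sigma_*)$ with independent centered Gaussians $(W_1,W_0)$. The variables $W_1\pm W_0$ have a common $L^2$ norm $c$. Passing to sums and differences, the cost is at least
$$\tfrac12(|r|_*-c)^2+\tfrac12(|2\tau-r|_*-c)^2\ge\tfrac14\big(|r|_*-|2\tau-r|_*\big)^2.$$
Equality is attained by rescaling $H^\tau\pm H^e$ to their average norm, using an independent Gaussian if one of them vanishes. This proves (3.1).

For $\tau=A_r$, we have $m_\tau=A_r$ and $m_e=m_r-A_r$. Thus $A_e=0$ and $\langle\tau,e\rangle_*=0$, and both terms of (3.1) vanish. ∎

The proof also shows that the conditional covariance converges to $\Sigma_*$ in $L^1$. So the limit is unchanged if $P_T$ is replaced by its Gaussian approximation. Talagrand's inequality [21], $\mathcal W_2^2(P,\mathcal N(m,\Sigma))\le2\|\Sigma\|\,\mathrm{KL}(P\,\|\,\mathcal N(m,\Sigma))$, then gives the comparison stated in Sec. 3.

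### B.2 Consequences of Controllability

From now on, Asm. 4.1 holds. The systems induced on $M$ and on $M\times\mathbb S^{n-1}$ are controllable, being images of the tangent system. The inverse of a controllable system is controllable. Call a word *regular* at $z$ if the map from words of that length to endpoints, starting from $z$, is a submersion there.

**Lemma B.1.** *In any of these systems, any two points are joined by a regular word. Compact sets are petite, with a minorizing measure that is a multiple of volume on a ball. For each compact set there is an $\ell$ such that, at each of its points, almost every word of length $\ell$ is regular.*

*Proof.* The countably many endpoint maps from $z$ cover the space. By Sard's theorem, one of them has a regular point. Appending shifts preserves regularity, because each step is a diffeomorphism. This proves the first claim.

Fix a target $z_*$. A regular word from $z$ to $z_*$ gives a positive lower bound on the transition density near $z_*$, uniformly for starting points near $z$. Compactness gives the second claim. It also gives a common length $\ell$ at which every point has a regular word. By analyticity, the nonregular words of that length form a null set. ∎

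**Lemma B.2 (Averaging).** *Let $w$ have a smooth density on $\mathbb R^N$. Let $H(z,w)$ be smooth, with $H(z_0,\cdot)$ a submersion almost everywhere, and let $\kappa(z,w)$ be smooth. For each $\eta>0$ there is $\chi\in C_c^\infty(\mathbb R^N;[0,1])$ with $\mathbb E\chi(w)\ge1-\eta$ such that, for $z$ near $z_0$,*
$$\mathbb E\big[\chi(w)\kappa(z,w)f(H(z,w))\big]=\int k(z,y)f(y)\,dy,$$
*where $k$ is smooth and compactly supported in $y$.*

*Proof.* Choose $\chi$ supported in the open set of submersion points, and split it by a partition of unity. On each piece, complete $H(z,\cdot)$ to a coordinate system and integrate out the other coordinates. ∎

**Lemma B.3.** *Let $G_\delta$ be one of the above systems on $M$ or $M\times\mathbb S^{n-1}$. Let $\kappa>0$ be smooth, with $\log\kappa$ and its $z$-derivatives bounded uniformly in $\delta$. Put $\mathcal Pf(z)=\mathbb E[\kappa(z,\delta)f(G_\delta z)]$. For every $k\ge1$, $\mathcal P$ has a strictly positive $C^k$ eigenfunction with positive eigenvalue. If $\kappa=1$, every $C^k$ function is a constant plus $(I-\mathcal P)b$ for some $b\in C^k$.*

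*Proof.* Take $\ell$ from Lemma B.1 and split $\mathcal P^\ell$ locally by Lemma B.2. The part with $\chi$ is smoothing. The part with $1-\chi$ has norm at most $C_k\eta$ on $C^k$, where $C_k$ does not depend on $\chi$. Thus, for every $\eta>0$,
$$\|\mathcal P^\ell f\|_{C^k}\le C_k\eta\|f\|_{C^k}+C_{k,\eta}\|f\|_{C^0}.$$
By the Arzelà–Ascoli theorem, $\mathcal P^\ell$ is compact on $C^k$. Its spectral radius $\zeta^\ell$ is positive because $\mathcal P1\ge c$. By (T3), it has a nonnegative eigenfunction $f$. Then $\sum_{j<\ell}\zeta^{-j}\mathcal P^jf$ is a nonnegative eigenfunction of $\mathcal P$. Its zero set is forward invariant, hence empty.

For $\kappa=1$, the maximum principle and controllability show that $I-\mathcal P$ annihilates only constants. By (T3), its range has codimension one. The range is therefore the set of functions with stationary mean zero. ∎

Apply the lemma to $F_\delta^{-1}$ with weight $|\det\nabla F_\delta^{-1}|$. This operator preserves integrals, so the unique stationary law $\mu$ has a smooth positive density. Applying the lemma to $F_\delta$ with weight $1$ shows that smooth rewards have smooth value functions.

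Next apply it on $M\times\mathbb S^{n-1}$ with weight $|\nabla F_\delta(x)\hat v|^p$, and call the positive $C^1$ eigenfunction $b_p$. It follows that $\Lambda(p)$ exists, that the eigenvalue is $e^{\Lambda(p)}$, and that $\mathbb E|J_t\hat v|^p\asymp e^{t\Lambda(p)}$ uniformly in the starting point. By Hölder's inequality, $\Lambda$ is convex. Define
$$\varphi_p(x,v)=|v|^p\,b_p(x,v/|v|).$$

**Lemma B.4.** *The exponent $\lambda$ exists almost surely from every start, and $\lambda p\le\Lambda(p)\le\lambda p+Cp^2$. If $\lambda=0$, then $\Lambda(1)>0$. If the loop is not conservative, then $\Lambda(-n)>0$.*

*Proof.* Write $z=(x,\hat v)$, and let $z'$ be its successor. Lemma B.3 gives a constant $\lambda$ and $b\in C^1$ with
$$\mathbb E\big[\log|\nabla F_\delta(x)\hat v|+b(z')\big]-b(z)=\lambda. \tag{B.1}$$
So $\log|J_t\hat v|+b(z_t)-\lambda t$ is a martingale with bounded increments. The first two claims follow from Jensen's inequality and the Azuma–Hoeffding bound.

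Suppose $\lambda=\Lambda(1)=0$. Under the stationary law, $|\nabla F_\delta\hat v|\,b_1(z')/b_1(z)$ has mean $1$ and its logarithm has mean $0$. It therefore equals $1$ almost surely. The stationary law has full support, because its support is forward invariant. Hence $\varphi_1$ is constant along tangent orbits, which contradicts controllability.

Finally, let $j_\delta$ be the Jacobian determinant of $F_\delta$ relative to $\mu$. Since $\int j_\delta\,d\mu=1$, the number $\gamma=-\mathbb E\int\log j_\delta\,d\mu$ is positive unless the loop is conservative. The spherical average of $|J\hat v|^{-n}$ is $|\det J|^{-1}$. By Jensen's inequality and stationarity,
$$Ce^{t\Lambda(-n)}\ge\mathbb E\int|\det J_t|^{-1}d\mu\ge c\,e^{t\gamma}.\qquad∎$$

In case (b), convexity now gives a unique $D\in(0,n)$ with $\Lambda(-D)=0$. Moreover, $\Lambda<0$ on $(-D,0)$ and $\Lambda>0$ on $(-\infty,-D)$.

### B.3 The Pair Chain

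We treat the state-noise levels $\varepsilon\ge0$ together. Write pairs as $(x,x+v)$, and let $P_\varepsilon$ be their transition operator. Put $\langle v\rangle=(|v|^2+\varepsilon^2)^{1/2}$. There is a constant $L$ such that one step changes $\langle v\rangle$ by at most a factor $L$. The same is true of $|v|$ when $|v|\ge R\varepsilon$ and $R$ is large.

One step sends $v$ to $\nabla F_\delta(x)v+O(|v|^2+\varepsilon)$. Since $b_p$ is positive and $C^1$,
$$P_\varepsilon\varphi_p=e^{\Lambda(p)}\varphi_p\big(1+O(|v|+\varepsilon/|v|)\big)\quad\text{on }\mathcal A=\{R\varepsilon\le|v|\le h_0,\ v\ne0\}, \tag{B.2}$$
for small $h_0$ and large $R$.

**Lemma B.5 (Stationary laws).** *Asm. 3.1 holds for every small $\varepsilon\ge0$, with a stationary law $\nu_\varepsilon$. If $\lambda\le0$, then $\nu_0$ is $\mu$ placed on the diagonal. If $\lambda>0$, then $\nu_0$ is the unique stationary law off the diagonal, and it has full support.*

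*Proof.* Let $\varepsilon>0$. The pair chain has a continuous transition density, which is positive near every noiseless successor. So it can leave the diagonal and then follow any noiseless word. As in Lemma B.1, the whole space is petite, and (T2) applies.

Let $\varepsilon=0$. Asm. 3.1(i) follows from Lemma B.1. Any stationary law off the diagonal has full support, by controllability.

Suppose $\lambda>0$, and choose $p>0$ with $\Lambda(-p)<0$. By (B.2), $\Psi=\varphi_{-p}1_{\{|v|\le h_0\}}$ satisfies the drift condition in (T2), with $K=\{|v|\ge h_0\}$. The two episodes start off the diagonal almost surely, so the claim follows.

Suppose $\lambda\le0$. Put
$$H=-\log|v|-b(x,v/|v|)+K\varphi_1,$$
with $K=0$ if $\lambda<0$ and $K$ large if $\lambda=0$. By (B.1), (B.2) and Lemma B.4, $P_0H\ge H$ for $0<|v|\le h_0$, once $h_0$ is small. Choose a level $c_0$ so large that
$$H_+=(H-c_0)_+1_{\{|v|\le h_0\}}$$
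vanishes for $|v|\ge h_0/L$. Then $H_+$ is continuous off the diagonal, has bounded increments, and satisfies $P_0H_+\ge H_+$.

Assume there is a stationary law off the diagonal. Under it, the increments of $\min(H_+,N)$ have mean zero. Letting $N\to\infty$ shows that those of $H_+$ have mean zero. Hence $P_0H_+=H_+$ almost everywhere, and everywhere by continuity and full support. Then $\{H_+=0\}$ is forward invariant, which contradicts controllability.

So $\mu$ on the diagonal is the only stationary law on $M^2$. By (T2), Asm. 3.1(ii) holds for continuous $f,f'$. It extends to bounded measurable functions by approximation in $L^1(\mu)$ and the ergodic theorem for one episode. ∎

**Lemma B.6 (Mass near the diagonal).** *The following hold uniformly for small $\varepsilon\ge0$.*

1. *In case (b), $\nu_\varepsilon(|v|\le h)\le Ch^D$ for $h\ge\varepsilon$, and $\nu_\varepsilon\to\nu_0$ weakly as $\varepsilon\to0$.*
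2. *In case (b), $\nu_\varepsilon(|v|\le h)\ge ch^D$ for $R\varepsilon\le h\le h_1$, where $h_1>0$ is fixed.*
3. *If $\lambda<0$, there is $p\in(0,1)$ with $\int\langle v\rangle^pd\nu_\varepsilon\le C\varepsilon^p$.*

*Proof.* We repeatedly use $\int(P_\varepsilon W-W)\,d\nu_\varepsilon=0$ for bounded $W$.

*Barriers.* In case (b), let $a=\min(D,1)/2$, and put
$$\varphi=\varphi_{-D},\qquad\psi_1=\varphi_{-D+a},\qquad\psi_2=\varepsilon^a\varphi_{-D-a}.$$
Take $h_0$ small and $R$ large. By (B.2) and the signs of $\Lambda$, on $\mathcal A$ we have
$$P_\varepsilon\psi_1\le(1-c)\psi_1,\qquad P_\varepsilon\psi_2\ge(1+c)\psi_2,\qquad|P_\varepsilon\varphi-\varphi|\le\tfrac c2(\psi_1+\psi_2).$$
We may also arrange $\psi_1+\psi_2\le\varphi/2$ for $R\varepsilon/L\le|v|\le Lh_0$. For $K\ge1$, put $H^+=\varphi+\psi_1-\psi_2$ and $H^-=\varphi-K\psi_1+\psi_2$. On $\mathcal A$,
$$P_\varepsilon H^+\le H^+,\qquad P_\varepsilon H^-\ge H^-+\tfrac c2\psi_1 .$$

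*Part 1.* Let $R\varepsilon\le s\le h\le h_0/L$, with $s>0$. Set $\psi=c_1h^{-a}\psi_1$, where the constant $c_1$ is so small that $\psi\le H^+$ for $R\varepsilon/L\le|v|\le h$. Let $c_s$ be the infimum of $\psi$ over $0<|v|\le s$. Define
$$W=\begin{cases}c_s,&|v|\le s,\\ \min(H^+,\psi,c_s),&s<|v|\le h_0,\\0,&|v|>h_0.\end{cases}$$
Then $W\le\min(H^+,\psi,c_s)$ for $s/L\le|v|\le Lh_0$. Hence $P_\varepsilon W\le W$ for $|v|\le h_0$, while $P_\varepsilon W\le C$ for $|v|>h_0$. For a constant $C_1$, we have $W=\psi$ on $\{C_1s\le|v|\le h\}$, and there $P_\varepsilon W-W\le-ch^{-D}$. Therefore
$$\nu_\varepsilon(C_1s\le|v|\le h)\le Ch^D. \tag{B.3}$$
For $\varepsilon=0$, let $s\to0$.

For $\varepsilon>0$, take $s=R\varepsilon$ and $R_1=C_1R$. It remains to bound the core $\{|v|\le R_1\varepsilon\}$. In the variable $u=v/\varepsilon$, the dynamics extend continuously to $\varepsilon=0$ as $u\mapsto\nabla F_\delta(x)u+U'-U$. From any point with $|u|\le R_1$, one noise step can make $u$ nonzero. Tangent controllability can then make $|u|>R_1$. By compactness, the chain leaves the core within $N$ steps with probability at least $c$, uniformly for small $\varepsilon$. It lands in $\{R_1\varepsilon<|v|\le CR_1\varepsilon\}$. By stationarity, the core has at most $N/c$ times the mass of this annulus, which is $O(\varepsilon^D)$ by (B.3).

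This proves the upper bound. Every weak limit of $\nu_\varepsilon$ is stationary for $P_0$ and gives no mass to the diagonal, so it equals $\nu_0$.

*Part 2.* Choose $K$ so that $H^-\le0$ for $h_0/L\le|v|\le Lh_0$. Then choose $h_1$ so that $H^->0$ for $0<|v|\le h_1$. For $R\varepsilon\le h\le h_1$, put
$$W=(H^-)_+1_{\{h/L\le|v|\le h_0\}}\le Ch^{-D}.$$
The drift $P_\varepsilon W-W$ is nonnegative for $|v|\ge h$. It is at least $c$ for $h\le|v|\le h_1$, and at least $-Ch^{-D}$ for $|v|<h$. Hence
$$\nu_\varepsilon(|v|<h)\ge ch^D\nu_\varepsilon(|v|\le h_1).$$
The last factor is bounded below, because $\nu_\varepsilon\to\nu_0$ and $\nu_0$ has full support.

*Part 3.* Choose $p\in(0,1)$ with $\Lambda(p)<0$, so that $P_\varepsilon\varphi_p\le(1-c)\varphi_p$ on $\mathcal A$. Let $c_0$ be the minimum of $\varphi_p$ on $\{h_0\le|v|\le Lh_0\}$. Put $W=\min(\varphi_p,c_0)$ for $|v|\le h_0$, and $W=c_0$ elsewhere. The drift is at most $C\varepsilon^p$ for $|v|\le R\varepsilon$ and is nonpositive elsewhere. It is at most $-c|v|^p$ for $R\varepsilon\le|v|\le h_1$, for some fixed $h_1>0$. Thus $\int_{|v|\le h_1}|v|^pd\nu_\varepsilon\le C\varepsilon^p$.

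The exit argument above, now using pair controllability, gives
$$\nu_\varepsilon(|v|>h_1)\le C\nu_\varepsilon(h_1/2L\le|v|\le h_1)\le C\varepsilon^p.\qquad∎$$

The next lemma turns bounds on mass into bounds on derivatives.

**Lemma B.7 (Density bounds).** *Let $\varepsilon>0$, or let $\varepsilon=0$ and $\lambda>0$. Suppose $\nu_\varepsilon(h\le\langle v\rangle\le2h)\le Kh^\gamma$ for all $h>0$. Then $\nu_\varepsilon$ has a density $\rho_\varepsilon$, smooth where $\langle v\rangle>0$, with*
$$|\partial_x^\alpha\partial_v^\beta\rho_\varepsilon|\le C_{\alpha,\beta,\gamma}\,K\,\langle v\rangle^{\gamma-n-|\beta|}.$$
*The constants do not depend on $\varepsilon$.*

*Proof.* For a function $\rho$, define
$$N_k(\rho)=\max_{|\alpha|+|\beta|\le k}\sup\,\langle v\rangle^{n-\gamma+|\beta|}|\partial_x^\alpha\partial_v^\beta\rho|,\qquad[\rho]=\sup_h\,h^{-\gamma}\int_{h\le\langle v\rangle\le2h}|\rho|.$$
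Let $\mathcal T$ be the one-step operator on densities. It evaluates $\rho$ at the preimage, multiplies by the Jacobian of the inverse step, and averages over $(\delta,U,U')$. We claim that for some $\ell$ and every $k$,
$$N_k(\mathcal T^\ell\rho)\le\tfrac12N_k(\rho)+C_k[\rho], \tag{B.4}$$
uniformly in $\varepsilon\le1$.

*Rescaling.* Put $v=hu$ and $\varepsilon=h\kappa$, and lift to $\mathbb R^n$. The inverse step sends $(x,u)$ to
$$\Big(F_\delta^{-1}(x-h\kappa U),\ \ h^{-1}\big[F_\delta^{-1}(x+hu-h\kappa U')-F_\delta^{-1}(x-h\kappa U)\big]\Big).$$
This expression extends analytically to $h=0$. Taking $h=\langle v\rangle$ at the point under consideration puts the parameters in the compact set
$$\mathcal K=\{(h,\kappa,x,u):h,\kappa\ge0,\ |u|^2+\kappa^2=1,\ hu\in[-\pi,\pi]^n,\ h\kappa\le1\}.$$

*Regularity.* At each point of $\mathcal K$, the endpoint of some number of inverse steps is a submersion in the random inputs at some input value. There are four cases.

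- If $\kappa=0$ and $h>0$, apply Lemma B.1 to the inverse pair system.
- If $\kappa=h=0$, apply it to the inverse tangent system.
- If $\kappa,h>0$, vary $U$ and $U'$.
- If $\kappa>0$ and $h=0$, the shifts control $x$, and $U'$ controls $u$ without moving $x$.

By compactness, one length $\ell$ works on all of $\mathcal K$. By analyticity, the map is then a submersion at almost every input.

*Splitting.* Cover $\mathcal K$ by finitely many neighborhoods from Lemma B.2. Apply $\ell$ steps to the function $h^{n-\gamma}\rho(x,hu)$, and differentiate up to $k$ times in $(x,u)$, keeping $h$ and $\kappa$ fixed. All preimages satisfy $\langle v\rangle\asymp h$. The derivatives of the inverse map and of its Jacobian are uniformly bounded. So the part with $1-\chi$ is at most $C\eta N_k(\rho)$, with $C$ independent of $\chi$. The part with $\chi$ is at most
$$C_\eta\,h^{-\gamma}\int_{\langle v\rangle\asymp h}|\rho|\le C'_\eta[\rho].$$
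Choosing $\eta$ small proves (B.4).

*Conclusion.* If $N_k(\rho_\varepsilon)$ is finite, then (B.4) and stationarity give $N_k(\rho_\varepsilon)\le2C_kK$. For $\varepsilon>0$, finiteness follows from convolution with the smooth noise density.

For $\varepsilon=0$, Lemma B.1 gives a nonzero smooth bump $\phi\ge0$, supported off the diagonal, with $\phi\,dz\le\nu_0$. Then $\mathcal T^j\phi\,dz\le\nu_0$, so $[\mathcal T^j\phi]\le K$ for all $j$. The operator $\mathcal T$ is bounded for $N_k$. By (B.4), $\sup_jN_k(\mathcal T^j\phi)<\infty$ for every $k$. The Cesàro means converge weakly to $(\int\phi)\,\nu_0$. The Arzelà–Ascoli theorem now gives a smooth density with all $N_k$ finite. ∎

### B.4 Ellipticity

Throughout this subsection, case (b) holds. Define
$$B_\varepsilon f(x)=\int\rho_\varepsilon(x,v)f(x+v)\,dv,$$
so that $Q_\varepsilon(f)=\langle B_\varepsilon f,f\rangle$. This operator is symmetric and nonnegative. Since $D<n$, Lemmas B.6 and B.7 give
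$$|\partial_x^\alpha\partial_v^\beta\rho_\varepsilon|\le C_{\alpha\beta}|v|^{D-n-|\beta|}. \tag{B.5}$$
Let $\zeta$ be a smooth cutoff that is supported near $0$ and equal to $1$ in a neighborhood of $0$. Up to a uniformly smooth kernel, $B_\varepsilon$ has the symbol
$$\sigma_\varepsilon(x,\xi)=\int_{\mathbb R^n}\zeta(v)\rho_\varepsilon(x,v)e^{i\xi\cdot v}dv.$$
Split this integral smoothly at $|v|=1/|\xi|$, and integrate by parts in the outer piece. By (B.5), the symbol bounds in (T4) hold uniformly in $\varepsilon$. In particular,
$$Q_\varepsilon(f)\le C\|f\|^2_{-D/2}. \tag{B.6}$$

**Proposition B.8.** *There is $R$ such that $\operatorname{Re}\sigma_\varepsilon(x,\xi)\ge R^{-1}|\xi|^{-D}$ whenever $|\xi|\ge R$ and $\varepsilon|\xi|\le1/R$.*

*Proof.* Otherwise there are $x_j,\xi_j,\varepsilon_j$ such that, with $h_j=1/|\xi_j|$,
$$h_j\to0,\qquad\varepsilon_j/h_j\to0,\qquad\limsup_j\,h_j^{-D}\operatorname{Re}\sigma_{\varepsilon_j}(x_j,\xi_j)\le0.$$
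Pass to a subsequence with $x_j\to x_0$ and $h_j\xi_j\to\xi_0$. Define
$$k_j(x,u)=h_j^{n-D}\zeta(h_ju)\rho_{\varepsilon_j}(x,h_ju),\qquad s_j(x,\xi)=h_j^{-D}\sigma_{\varepsilon_j}(x,\xi/h_j).$$
Then $s_j$ is the Fourier transform of $k_j$ in $u$. By (B.5) and the symbol bounds, a further subsequence satisfies $k_j\to k_*$ and $s_j\to s_*$, locally uniformly off $u=0$ and $\xi=0$. The bounds $|k_j|\le C|u|^{D-n}$ and $|s_j|\le C|\xi|^{-D}$ are both locally integrable, because $0<D<n$. Hence the continuous function $s_*$ is the Fourier transform of $k_*$ as a tempered distribution. By construction, $\operatorname{Re}s_*(x_0,\xi_0)\le0$.

*The limit is nonzero.* Lemma B.6(2) gives $\int_M\int_{|u|\le1}k_j\ge c$. By dominated convergence, $k_*\not\equiv0$, so $s_*\not\equiv0$.

*The limit is nonnegative.* Fix $\xi\ne0$, and choose $l_j\in\mathbb Z^n$ with $h_jl_j\to\xi$. For smooth $g$, the Fourier series of $g$ and the symbol bounds give
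$$0\le h_j^{-D}\big\langle B_{\varepsilon_j}(ge^{il_j\cdot x}),ge^{il_j\cdot x}\big\rangle\to\int s_*(x,\xi)|g(x)|^2dx.$$
So $s_*$ is real and nonnegative. In particular, $s_*(x_0,\xi_0)=0$.

*The limit is stationary.* Pass to the limit in $\rho_{\varepsilon_j}=\mathcal T\rho_{\varepsilon_j}$, in the rescaled coordinates of Lemma B.7. With $x^-=F_\delta^{-1}x$ and $J=\nabla F_\delta(x^-)$, this gives
$$k_*(x,u)=\mathbb E\big[|\det J|^{-2}k_*(x^-,J^{-1}u)\big].$$
Taking Fourier transforms,
$$s_*(x,\xi)=\mathbb E\big[|\det J|^{-1}s_*(x^-,J^\top\xi)\big].$$
Recall that $s_*$ is continuous and nonnegative, and that $q$ is positive. So if $s_*$ vanishes at a point, it vanishes at every predecessor of that point in the cotangent system. Every point can be steered to $(x_0,\xi_0)$. Hence $s_*\equiv0$, a contradiction. ∎

**Proposition B.9.** *The operator $B_0$ is injective on distributions.*

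*Proof.* By Prop. B.8 and (T4), its null space $\mathcal N$ is a finite-dimensional space of smooth functions. Since $Q$ is positive semidefinite, a smooth $f$ lies in $\mathcal N$ exactly when $Q(f)=0$. Stationarity gives $Q(f)=\mathbb E\,Q(f\circ F_\delta)$. By continuity in $\delta$, the space $\mathcal N$ is invariant under composition with every $F_\delta$.

Let $f\in\mathcal N$. Norms on $\mathcal N$ are equivalent, and composition preserves the supremum norm. So all the functions $f\circ F_w$, where $F_w$ is the map of a word $w$, have a common Lipschitz constant. Given $x\ne y$, pair controllability steers arbitrarily close pairs of points to $(x,y)$. Hence $f(x)=f(y)$. Thus $f$ is constant, and $Q(f)=0$ forces $f=0$. ∎

**Proposition B.10.** *For all sufficiently small $\varepsilon\ge0$, we have $Q_\varepsilon(f)\ge c\|f\|_{-D/2}^2$ whenever $f$ has only frequencies with $\varepsilon|k|\le1/2R$.*

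*Proof.* Let $\chi$ be a smooth cutoff equal to $1$ on the ball of radius $1/2$ and supported in the unit ball. Replace $\sigma_\varepsilon$ by
$$\chi(R\varepsilon\xi)\sigma_\varepsilon+(1-\chi(R\varepsilon\xi))(1+|\xi|^2)^{-D/2}.$$
This does not change the action on the functions in question. The new symbols are uniformly bounded and uniformly elliptic. By (T4),
$$Q_\varepsilon(f)\ge c\|f\|_{-D/2}^2-C\|f\|_{-D/2-1}^2. \tag{B.7}$$

Suppose the proposition fails. Then there are $\varepsilon_j\to0$, possibly all zero, and admissible $f_j$ with $\|f_j\|_{-D/2}=1$ and $Q_{\varepsilon_j}(f_j)\to0$. Pass to a weak limit $f$. The embedding $H^{-D/2}\subset H^{-D/2-1}$ is compact, so (B.7) gives $f\ne0$.

For smooth $g$, the Cauchy–Schwarz inequality gives $\langle f_j,B_{\varepsilon_j}g\rangle\to0$. The functions $B_{\varepsilon_j}g$ are bounded in every Sobolev space. They converge as distributions to $B_0g$, because $\nu_{\varepsilon_j}\to\nu_0$. So they converge in $H^{D/2}$, and $\langle f,B_0g\rangle=0$. Thus $B_0f=0$, contradicting Prop. B.9. ∎

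### B.5 The Results of Section 4

Write $e=r-\tau$ throughout.

*Proof of Thm. 4.2.* Without noise, $m_g=A_g$.

**(a)** Lemma B.5 gives $Q(f)=\int f^2d\mu$. Hence $|\cdot|_*$ vanishes, and (3.1) gives the formula.

**(c)** A common invariant probability is stationary, so it equals $\mu$. Then $\mu\otimes\mu$ is a stationary law off the diagonal. The proof of Lemma B.5 shows that this forces $\lambda>0$ and $\nu=\mu\otimes\mu$. For the stated cause, $A_\tau=\tau$, $\mathcal Q(A_e)=0$ and $|\tau|_*=0$. So (3.1) vanishes.

**(b)** Eq. (4.1) follows from (B.6) and Prop. B.10 with $\varepsilon=0$. For (4.2), put
$$\eta=\mathcal Q(A_e)^{1/2}\asymp\|A_e\|_{-D/2},\qquad E=\|A_e\|_{L^2(\mu\otimes q)}\asymp\|A_e\|_0.$$
The function $A_r$ and the density of $\mu$ are smooth in the state, with uniform bounds. By Sobolev duality and the Cauchy–Schwarz inequality, $|\langle r,e\rangle_*|\le C\eta$. Also,
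$$|r|_*^2=\tfrac12\iint\big(A_r(x,\delta)-A_r(y,\delta)\big)^2d\nu\,dq>0,$$
because $\nu$ has full support. Therefore
$$\big|\tau-\tfrac r2\big|_*-\big|\tfrac r2\big|_*=\frac{|e|_*^2-\langle r,e\rangle_*}{|e-\frac r2|_*+|\frac r2|_*},$$
with a denominator comparable to $1+|e|_*$. By (3.1),
$$\mathcal L(\tau)^{1/2}\asymp\eta+\frac{|e|_*^2}{1+|e|_*}.$$
Finally, $|e|_*^2=E^2-\eta^2$ gives $0\le E-|e|_*\le\eta$. The function $t^2/(1+t)$ is $1$-Lipschitz, so $|e|_*$ can be replaced by $E$. This is (4.2). ∎

*Proof of Cor. 4.3.* Average $m_g$ under the stationary law of the new policy. The two value terms cancel, so $\Delta_g=\iint A_g\,w\,ds\,q(d\delta)$. Hence
$$|\Delta_r-\Delta_\tau|\le C\|w\|_{D/2}\|A_e\|_{-D/2}.$$
Conclude using $\mathcal L(\tau)\ge\mathcal Q(A_e)\ge c\|A_e\|^2_{-D/2}$. ∎

*Proof of Prop. 4.4.* The total shifts of the two episodes have a positive joint density. Using different shifts, the pair can leave the diagonal. Using equal shifts, it can then follow a regular word of the pair system. So $M^2$ is petite, and Asm. 3.1 holds.

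Let $\tilde Q$ be the form of the noiseless loop whose prior is the law of $a_t=\delta_t+U_t$. For bounded $f$,
$$N_t=\int f(F_{a_1}\circ\cdots\circ F_{a_t}(x))\,\mu(dx)$$
is a bounded martingale. Call its limit $N$. Start both episodes independently from $\mu$, and reverse the order of the i.i.d. inputs. This gives
$$\tilde Q(f)=\mathbb EN^2,\qquad Q(f)=\mathbb E\big(\mathbb E[N\mid\delta_1,\delta_2,\dots]\big)^2.$$
All canonical correlations between $a_t$ and $\delta_t$ are nonzero. So conditional expectation sends an orthonormal Hermite basis in the $a_t$ to nonzero multiples of an orthonormal Hermite basis in the $\delta_t$. It is therefore injective, and $Q(f)=0$ exactly when $\tilde Q(f)=0$.

If the loop is not conservative, Thm. 4.2 shows that $\tilde Q$ is positive definite. Then $\mathcal Q(A_e)=0$ forces $A_e=0$. If it is conservative, $N=\int f\,d\mu$. ∎

*Proof of Thm. 4.5.* In case (b), part 1 follows from (B.6) and Prop. B.10.

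Suppose $\lambda<0$. Lemmas B.6(3) and B.7 give
$$|\partial_x^\alpha\partial_v^\beta\rho_\varepsilon|\le C\varepsilon^p\langle v\rangle^{-p-n-|\beta|}.$$
Thus the marginal $\mu_\varepsilon$ has a density with uniformly bounded derivatives. It converges weakly to $\mu$, so its density converges uniformly and is bounded below for small $\varepsilon$. If $f$ has frequencies at most $K$, then $\|f(\cdot+v)-f\|_0^2\le4(K|v|)^{p/2}\|f\|_0^2$. Consequently,
$$0\le\int f^2d\mu_\varepsilon-Q_\varepsilon(f)=\tfrac12\iint\big(f(x+v)-f(x)\big)^2\rho_\varepsilon\,dx\,dv\le C(K\varepsilon)^{p/2}\|f\|_0^2.$$
This proves part 1 when $K\varepsilon$ is small.

For part 2, write $f=(-\Delta)^jg$, where $\Delta$ is the Laplacian and $\|g\|_0\le K^{-2j}\|f\|_0$. Integrating by parts in $v$ gives
$$Q_\varepsilon(f)\le CK^{-2j}\|f\|_0^2\int\sup_x|\Delta_v^j\rho_\varepsilon|\,dv.$$
In both cases, Lemma B.7 bounds the integral by $C\varepsilon^{D-2j}$ once $2j>D$. ∎

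### B.6 The Pendulum

**Stability of controllability.** Suppose a regular word steers $z$ to $z'$. On a suitable subspace of words, the endpoint map is a local diffeomorphism onto a ball around $z'$. By Brouwer degree, every uniformly close continuous map still covers a smaller ball. By Lemma B.1 and compactness, any two points of a given compact set can therefore still be joined in every sufficiently close system.

Let $\sup_\delta\|\tilde F_\delta-F_\delta\|_{C^1}$ be small. Apply this observation to the shell $\{1/2\le|v|\le2\}$ in the tangent and cotangent systems. Linearity in $v$ extends controllability to all nonzero vectors.

The pair system of $\tilde F$, rescaled by $v=hu$, is uniformly close to the tangent system of $F$ on compact sets for all $h\le h_0$. So any two pairs with $h/2\le|v|\le2h$ can be joined. Finally, apply the observation to the compact set $\{|v|\ge h_0/2\}$ of the pair system. These overlapping sets cover all distinct pairs.

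*Proof of Prop. 5.1.* In the coordinates $(x,y)=(\theta,\theta-\dot\theta)$,
$$F_\delta(x,y)=\big(2x-y+K\sin x+\pi(x,x-y)+\delta,\ x\big).$$
The angles $x_1,x_2,\dots$ can be chosen freely. Prescribing the endpoints of a trajectory fixes only the angles that enter the Jacobians of its first and last steps. We first verify controllability for $\pi=0$.

*Tangent and cotangent systems.* The Jacobian is
$$J(c)=\begin{pmatrix}c&-1\\1&0\end{pmatrix},\qquad c=2+K\cos x.$$
The range of $c$ contains an open subinterval of $(-2,2)$. That interval contains a value $c_0$ for which $J(c_0)$ has finite order. So the semigroup generated by the Jacobians contains $J(c)J(c_0)^{-1}$ and $J(c_0)^{-1}J(c)$. For $c$ near $c_0$, these are all the small upper and lower shears, of both signs. They generate $SL_2(\mathbb R)$, which gives controllability of both systems.

*Pair system.* The difference $v_t$ of the two angles satisfies
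$$v_{t+1}=2v_t-v_{t-1}+k_t.$$
By choosing $x_t$, the kick $k_t$ can be any number with $|k_t|\le2|K\sin(v_t/2)|$. It suffices to control this recursion on the torus with the origin removed.

Let $G$ be its map without kicks. Along an orbit of $G$, no two consecutive $v_t$ vanish. So at least two kicks are available in four steps, and kicks at different times move the endpoint in independent directions. Thus every $z$ can be steered onto a ball around $G^4z$, of locally uniform radius.

Given $z_0$, choose a periodic point $z_*$ of $G$ very close to it; such points are dense. Every point near $z_0$ can be steered to $G^4z_*$, then along the periodic orbit to $G^{-4}z_*$, and then to any point near $z_0$. The classes of mutually reachable points are therefore open. The punctured torus is connected, so the system is controllable.

*Small policies.* By stability, Asm. 4.1 holds for all analytic $\pi$ with small $C^1$ norm. For $\pi=0$, the loop preserves area, so $\lambda>0$ by Thm. 4.2(c). By (B.1), $\lambda$ is the mean of $\log|\nabla F_\delta\hat v|$ under the unique stationary law on $M\times\mathbb S^1$. Uniqueness makes this law weakly continuous in $\pi$. Hence $\lambda>0$ for small $\pi$.

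If $\partial_{\dot\theta}\pi=0$, the loop preserves area. Conversely, suppose it is conservative. The invariant density $p$ is preserved by the translations $F_\delta\circ F_0^{-1}$, so it depends only on $y$. Invariance then reads
$$p(x)\big(1+\partial_{\dot\theta}\pi(x,x-y)\big)=p(y).$$
Integrating over $y$ shows that $p$ is constant. Hence $\partial_{\dot\theta}\pi=0$. ∎

**An example of case (a).** Take four independent standard Gaussian shifts. Apply the pendulum map with $\pi=0$ and shift $\delta_1$, and then translate by $(\delta_2,\delta_3)$. Finally, apply to each coordinate the time-$s$ flow $g_s$ of $\dot x=-\sin x$, with $s=\kappa\sin\delta_4$.

Setting $\delta_2=\delta_3=\delta_4=0$ shows controllability. The flow satisfies $g_s'(x)\le4e^{-|s|}/\sin^2x$, and it is applied at a point whose density is bounded independently of $\kappa$. Therefore $\lambda\le C-\kappa\,\mathbb E|\sin\delta_4|$, which is negative for large $\kappa$.
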